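# A Square Law for the Conservatism of Zames-Falb α-IQCs in Source-Seeking Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence rates certified by the non-causal Zames-Falb (ZF) α-integral quadratic constraints (IQCs) of Freeman and of Datar and Werner can fall below the true rate. We consider linear time invariant (LTI) vehicles with identical decoupled axes in smooth strongly convex fields. Let $\alpha_*>0$ be the best rate that holds uniformly over fields and dimensions, measured in units of the loop bandwidth. For every $\delta>0$, these IQCs, used in the frequency domain with multipliers of unrestricted order, certify the rate $c_\delta\alpha_*^{2+\delta}$, where $c_\delta>0$ depends only on $\delta$. The exponent 2 cannot be lowered. For every $n\ge3$ and every condition number above one, we construct vehicles of order $4n+2$ with $\alpha_*\to0$ for which no multiplier of this class certifies more than $O(\alpha_*^{2n/(n+2)})$, although a quadratic field is the worst case. For the same vehicles, the matrix inequality of Datar and Werner, which requires a positive definite storage function, is infeasible for every rate $\alpha\ge0$ and every multiplier order.

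## I. Introduction

A source-seeking vehicle uses the gradient of a scalar field to move to the minimum of that field. Since the field is unknown, one wants a convergence rate that holds for a whole class of fields. Datar and Werner [1] compute such rates for strongly convex fields. They derive *hard* α-IQCs with non-causal ZF multipliers and search for a multiplier and a positive definite storage function by a linear matrix inequality (LMI). In both of their LTI examples, the reported estimates agree with the rates of quadratic fields.

Two features of this method could lose something. First, the multiplier kernel is discounted by $e^{-\alpha|\tau|}$, so that past and future lags $\tau$ are charged separately. Second, the storage function must be positive definite. We show that both losses can be arbitrarily large, and we find the sharp exponent of the first. For LTI vehicles with identical decoupled axes, the results are as follows.

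- With time scaled so that the bandwidth is one, the frequency-domain test with these IQCs always certifies $c_\delta\alpha_*^{2+\delta}$, where $\alpha_*>0$ is the dimension-free rate (Theorem 6).
- There are explicit vehicles of order $4n+2$ for which it certifies only $O(\alpha_*^{2n/(n+2)})$, and for which the LMI of [1] certifies nothing (Theorem 7).
- For a fixed Lipschitz constant of the gradient, one vehicle of order 14 converges exponentially for every condition number, while the LMI is infeasible above a finite condition number (Corollary 8).

### Related Work

Exponential versions of IQCs were developed in [2], [3]. The non-causal class studied here is due to Freeman [4]. Convex searches over it appear in [5] for discrete time and in [1] for continuous time. Michalowsky, Scherer and Ebenbauer [6] obtained a larger class in discrete time. Lemma 1 below is its continuous-time counterpart, and we claim no novelty for it. We are not aware of an earlier bound, in either direction, on how large the gap between such classes can be.

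Kharitenko and Scherer [7] showed that the discrete-time ZF stability test becomes exact when the loop is lifted to higher dimensions. Exact dimension-free rates for the heavy-ball method with Polyak's tuning are obtained in [8] by interpolating mixtures of rotating sequences. The first step in the proof of Lemma 4 uses the same idea. Kharitenko [9] showed that the discrete-time ZF test is conservative for scalar nonlinearities. Our gap has a different cause, since our vehicles have the same worst-case rate in every dimension.

Positivity of the storage function is known to depend on the factorization of the multiplier [10], and terminal costs were introduced to relax it [11], [12]. Theorem 7 shows that, with the factorization in [1], the loss cannot in general be repaired by choosing another multiplier. Its building block is a phase limitation at two harmonics, of the kind studied by Heath, Carrasco and Zhang [13]. We cascade this limitation over several scales. The proof of Lemma 5 uses a form of phase substitution [14].

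### Outline

Section II fixes notation and Section III describes the problem and the two tests. Section IV develops the theory and the general guarantee. Section V constructs the vehicles that show its sharpness, and Section VI concludes. The proofs are in the Appendix.

## II. Notation

For $0<m<L$, let $\mathcal S(m,L)$ be the set of $m$-strongly convex functions with $L$-Lipschitz gradient. We write $j=\sqrt{-1}$, $\otimes$ for the Kronecker product, and $\hat h(s)=\int_{\mathbb R}h(\tau)e^{-s\tau}d\tau$.

A *multiplier* is a function
$$M(s)=k+\int_{\mathbb R}(1-e^{-s\tau})\,d\mu(\tau),\tag{1}$$
where $k=M(0)\ge0$ and $\mu$ is a finite non-negative measure. An inequality such as $M(\pm\alpha)\ge0$ includes convergence of the integral.

## III. Problem Setup

**Assumption 1:** Each of the $d$ axes of the vehicle has the same scalar transfer function $G(s)=C_G(sI-A_G)^{-1}B_G$. This realization is minimal and $G$ has a pole at $0$.

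The dynamics in a field $f\in\mathcal S(m,L)$ on $\mathbb R^d$ are
$$\dot\eta=(A_G\otimes I_d)\eta+(B_G\otimes I_d)u,\qquad y=(C_G\otimes I_d)\eta,\qquad u=\nabla f(y).\tag{2}$$
Because of the integrator, we may place the source and the equilibrium at the origin. The *dimension-free rate* $\alpha_*$ is the supremum of all $\alpha$ for which some constant $c$ gives $\|\eta(t)\|\le ce^{-\alpha t}\|\eta(0)\|$ for all $t\ge 0$, all $d$, all $f$ and all initial states.

As in [1], put $p=u-my$ and $q=Ly-u$. With $A_m=A_G+mB_GC_G$, the transfer function from $p$ to $-q$ is
$$K(s)=\frac{1-LG(s)}{1-mG(s)}=1-(L-m)C_G(sI-A_m)^{-1}B_G.$$
It satisfies $K(\infty)=1$ and $K(0)=L/m$. Conversely, every real rational $K$ with these two values defines a vehicle $G=(K-1)/(mK-L)$ of the same order. The poles and zeros of $K$ are the closed-loop poles in the fields $\frac m2\|y\|^2$ and $\frac L2\|y\|^2$, respectively. Their real parts are therefore at most $-\alpha_*$.

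Comparing a rate with its square requires a unit of time. We define the *bandwidth* $\Omega$ as the smallest number such that
$$|K(s)-1|\le\Omega/|s|\qquad\text{whenever }|s|>\Omega.\tag{3}$$
Then $\alpha_*\le\Omega\le\|A_m\|+(L-m)\|B_G\|\|C_G\|$.

### A. The two tests

Let $h\ge0$, $\int h\le H$ and $\alpha\ge0$. Theorem 2 of [1] states that, for all $T\ge0$,
$$\int_0^Te^{2\alpha t}\big(Hp^Tq-p^Tw_1-q^Tw_2\big)dt\ge0,\tag{4}$$
where
$$w_1(t)=\int_0^te^{-2\alpha\tau}h(\tau)q(t-\tau)d\tau,\qquad w_2(t)=\int_0^te^{-2\alpha\tau}h(-\tau)p(t-\tau)d\tau.$$

**The LMI test.** Take $h(\tau)=P_3e^{A_\nu\tau}B_\nu$ and $h(-\tau)=P_1e^{A_\nu\tau}B_\nu$ for $\tau>0$, subject to $h\ge0$ and $\int h\le H$. We allow any Hurwitz $A_\nu$ of any size. On each axis, let
$$\dot x_p=(A_\nu-2\alpha I)x_p+B_\nu p,\qquad \dot x_q=(A_\nu-2\alpha I)x_q+B_\nu q,$$
so that $w_1=P_3x_q$ and $w_2=P_1x_p$. With $\xi=(\eta,x_p,x_q)$, Theorem 4 of [1] asks for $\mathcal X>0$ such that
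$$2\xi^T\mathcal X(\dot\xi+\alpha\xi)+2\big(Hp^Tq-p^Tw_1-q^Tw_2\big)\le0\qquad\text{for all }\xi,u.\tag{5}$$

**The frequency-domain test.** In the signals $e^{\alpha t}p$ and $e^{\alpha t}q$, the IQC (4) has the multiplier $H-\int h(\tau)e^{-\alpha|\tau|}e^{-s\tau}d\tau$. These multipliers form the class $\mathcal M_\alpha$ of all functions (1) for which $\mu$ has a density and
$$k\ge\int(e^{\alpha|\tau|}-1)\,d\mu.\tag{6}$$
The test is
$$A_m+\alpha I\ \text{ is Hurwitz},\qquad \inf_{\omega\in\mathbb R}\operatorname{Re}\big[M(j\omega)K(j\omega-\alpha)\big]>0.\tag{7}$$
Let $\alpha_{\rm ZF}$ be the supremum of all $\alpha\ge0$ for which (7) holds with some $M\in\mathcal M_\alpha$.

*Remark 1:* Condition (7) survives small $\mathcal L_1$ changes of $h$, so rational kernels of unrestricted order give the same $\alpha_{\rm ZF}$. For these, the Kalman-Yakubovich-Popov lemma turns the inequality in (7) into the strict version of (5) with no sign condition on $\mathcal X$.

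## IV. Theory

Assumption 1 is in force throughout. We first note that (6) can be relaxed.

**Lemma 1.** Let $\alpha\ge0$. If (7) holds for a multiplier with $M(\alpha)\ge0$ and $M(-\alpha)\ge0$, then $\alpha_*\ge\alpha$.

*Proof:* See Appendix.

Every $M\in\mathcal M_\alpha$ satisfies $M(\pm\alpha)\ge0$. The two conditions differ most when $\int\tau\,d\mu=0$. For small $\alpha$, Lemma 1 then needs $k$ of order $\alpha^2$, whereas (6) needs $k$ of order $\alpha$. To turn this into a gap in rates, a vehicle must force *every* suitable multiplier to have a small $k$. The next lemma shows how.

**Lemma 2.** Let $a,\vartheta>0$ and let $M\in\mathcal M_a$ be non-zero. Write $M(j\omega)=X(\omega)+jY(\omega)$. Suppose that, for $\omega=1,3,\dots,3^{n-1}$,
$$\sqrt3\,Y(\omega)\ge(1-\vartheta)X(\omega),\qquad-\sqrt3\,Y(2\omega)\ge(1-\vartheta)X(2\omega).\tag{8}$$
Then $a/(1+a)\le(12\vartheta)^n$.

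*Proof:* See Appendix.

The condition $\mathcal X>0$ implies frequency-domain inequalities inside the right half-plane. These involve the weight (6) even when $\alpha=0$.

**Lemma 3.** Suppose that the LMI test is feasible for some $\alpha\ge0$. Then for every $x>0$ there is $M\in\mathcal M_x$ such that $\operatorname{Re}[M(j\omega)K(x+j\omega)]>0$ whenever $x+j\omega$ is not a pole of $K$.

*Proof:* See Appendix.

We now turn to the guarantee. In the next two lemmas, let
$$\Omega=1,\qquad0<\alpha\le\alpha_*/4,\qquad\sigma=\alpha_*/2-\alpha,\tag{9}$$
so that $\alpha_*/4\le\sigma\le1/2$. Giving up part of the rate produces a multiplier with a phase margin.

**Lemma 4.** Under (9), there is a multiplier $N$ whose measure $\mu$ has a density, such that $N(0)=\sigma^2$, $N(\pm\sigma)\ge0$, $\mu(\mathbb R)\le72/\sigma$, and for all $\omega$,
$$\operatorname{Re}[N(j\omega)K(j\omega-\alpha)]\ge\frac{\sigma}{3(1+|\omega|)}\,|N(j\omega)K(j\omega-\alpha)|>0.\tag{10}$$

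*Proof:* See Appendix.

This controls the second moment of $\mu$, whereas (6) involves its first absolute moment. The Cauchy-Schwarz inequality would lead to the exponent $5/2$. To reach the exponent 2, we remove the very short lags from $\mu$.

**Lemma 5.** For every $\delta\in(0,1)$ there is $C_\delta\ge1$, depending only on $\delta$, with the following property. Under (9), condition (7) holds for a multiplier $M$ with $M(0)=\sigma^2$ whose measure $\mu_M$ has a density and satisfies
$$\int|\tau|\,d\mu_M\le C_\delta\sigma^{-2\delta},\qquad\int(\cosh\sigma\tau-1)\,d\mu_M\le C_\delta\sigma^2.$$

*Proof:* See Appendix.

**Theorem 6.** For every $\delta>0$ there is $c_\delta>0$, depending only on $\delta$, such that for all $0<m<L$, every vehicle satisfying Assumption 1 with $\alpha_*>0$ has
$$c_\delta\Big(\frac{\alpha_*}{\Omega}\Big)^{2+\delta}\le\frac{\alpha_{\rm ZF}}{\Omega}\le\frac{\alpha_*}{\Omega}.$$

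*Proof:* See Appendix.

## V. Vehicles Showing Sharpness

Fix $0<m<L$ and $n\ge3$. For small $\varepsilon>0$, put
$$\theta=\varepsilon^{2/(n+2)},\qquad\zeta=\theta^{n/2}=\varepsilon/\theta,\qquad b=\tan(\pi/3-\Gamma\theta).$$
Here $\Gamma$ is a large constant depending only on $n$ and $L/m$. Define
$$Q_a(s)=\frac{(s+\zeta)^2+(a+b\zeta)^2}{(s+\zeta)^2+(a-b\zeta)^2},\qquad\Pi(s)=\prod_{i=0}^{n-1}\frac{Q_{3^i}(s)}{Q_{2\cdot3^i}(s)},$$
and
$$K(s)=\frac{s+\varepsilon+c}{s+\varepsilon}\cdot\frac{s+1-c}{s+1}\cdot\Pi(s),\qquad G=\frac{K-1}{mK-L}.\tag{11}$$
Since $\Pi(0)\to1$ as $\varepsilon\to0$, the intermediate value theorem gives $c\in(0,\varepsilon L/m)$ with $K(0)=L/m$. We use this $c$.

The phase of $K$ has narrow peaks of almost $-120^\circ$ at the frequencies $3^i$ and of almost $120^\circ$ at the frequencies $2\cdot3^i$. These peaks enforce (8).

**Theorem 7.** There is a constant $C$, depending only on $n$ and $L/m$, such that for all sufficiently small $\varepsilon$ the vehicle (11) has order $4n+2$, bandwidth $1\le\Omega\le C$, and the following properties.

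1. $\alpha_*=\varepsilon$. This is the rate in the quadratic field $\frac m2\|y\|^2$, in every dimension.
2. $0<\alpha_{\rm ZF}\le C\varepsilon^{2n/(n+2)}$.
3. The LMI test is infeasible for every $\alpha\ge0$, every dimension and every multiplier order.

*Proof:* See Appendix.

Since $2n/(n+2)\to2$, Theorem 6 is false with any exponent below 2. The ratio $\alpha_*/\alpha_{\rm ZF}$ is already unbounded at order 14.

*Remark 2:* These vehicles fit the control architecture of [1], in which $\dot r_{\rm pos}=r_{\rm vel}$ and $\dot r_{\rm vel}=-k_dr_{\rm vel}-k_pu$ drive a stable tracking loop. The poles and the zeros of $K$ have equal sums, so $G=O(s^{-2})$. The poles of $G$ are the $4n+2$ solutions of $K=L/m$. One is $0$ and one tends to $-1$. Near a resonance $ja$, in the variable $z=(s+\zeta-ja)/\zeta$, the function $K$ tends to $\big((z-j\sqrt3)/(z+j\sqrt3)\big)^{\pm1}$. This limit equals $L/m$ at a purely imaginary $z$. By Hurwitz's theorem, the other $4n$ poles have real part $-\zeta+o(\zeta)$.

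Thus $G=-k_pT(s)/s$ with $T$ stable, strictly proper and $T(0)=1$. Stability of $A_m$ forces $k_p>0$. We take $k_d=1$ and the tracking loop $y=T(s)(r_{\rm pos}+r_{\rm vel})$. This realization adds one unobservable mode at $-1$, which does not affect the proof of Theorem 7.

The LMI test can also be arbitrarily conservative in the condition number that it certifies.

**Corollary 8.** For every $L>0$ there are a vehicle of order 14 and a number $\kappa_0$ such that $\alpha_*\ge\alpha_{\rm ZF}>0$ for every $m\in(0,L)$, while for $L/m\ge\kappa_0$ the LMI test is infeasible for every $\alpha\ge0$ and every multiplier order.

*Proof:* See Appendix.

## VI. Conclusions and Future Work

For LTI vehicles with identical decoupled axes, the α-IQCs of [1], [4] certify in the worst case the square of the normalized dimension-free rate, up to an arbitrarily small change of exponent. Requiring a positive definite storage function can remove the certificate altogether. On our examples, dropping that requirement and replacing (6) by $M(\pm\alpha)\ge0$ recovers the exact rate.

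We do not know whether Theorem 6 holds with $\delta=0$, nor the best exponent at a fixed vehicle order. The negative results also apply to the parameter varying test of [1], which contains the LTI case. Our proof of the guarantee does not extend to parameter varying vehicles.

## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1:* The appendix of [1], following [2], constructs a function $F$ (called $r$ there) such that
$$0\le F(y(t))\le p(t)^Tq(t),\qquad p(t)^T\big(q(t)-q(t')\big)\ge F(y(t))-F(y(t')).$$
Let a bar denote multiplication by $e^{\alpha t}$. Take $\bar y\in\mathcal L_2[0,\infty)$ and extend all signals by zero. The numbers $I_1=\int e^{2\alpha t}(p^Tq-F(y))\,dt$ and $I_2=\int e^{2\alpha t}F(y)\,dt$ are finite and non-negative. The second inequality gives
$$\int\bar p(t)^T\bar q(t-\tau)\,dt\le e^{-\alpha\tau}I_1+e^{\alpha\tau}I_2.$$
Hence $\langle\bar p,M\bar q\rangle\ge M(\alpha)I_1+M(-\alpha)I_2\ge0$.

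The map $\bar y\mapsto\bar p$ is causal and Lipschitz. Multiplying it by a number in $[0,1]$ gives the corresponding map of another field in $\mathcal S(m,L)$. All these maps therefore satisfy the IQC and give well-posed loops. Together with (7), these are the hypotheses of the IQC theorem [15, Thm. 1], so $\bar p\in\mathcal L_2$ along (2).

Now $\bar q=-K(s-\alpha)\bar p+\bar q_0$, where the free response satisfies $\|\bar q_0\|_2\le C\|\eta(0)\|$. The IQC and (7) give $0\le-c\|\bar p\|_2^2+C\|\bar p\|_2\|\eta(0)\|$, with $c>0$ and $C$ independent of $d$ and $f$. Since $A_m+\alpha I$ is Hurwitz, this bounds $\sup_t\|\bar\eta(t)\|$ by a uniform multiple of $\|\eta(0)\|$. ∎

*Proof of Lemma 2:* Define
$$\phi(t)=2(1-\cos t)+(1-\cos2t)-\sqrt3\,(2\sin t-\sin2t).$$
Elementary identities give
$$\phi(t)=4(1-\cos t)\big(1-\cos(t-\tfrac{2\pi}3)\big),\qquad1-\cos3t=\phi(t)\big(1-\cos(t+\tfrac{2\pi}3)\big)\le2\phi(t).$$
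Put $t=\omega\tau$ and integrate against $\mu$. Using $k\ge0$, (8) and $X(2\omega)\le4X(\omega)$, we obtain
$$X(3\omega)\le2\big[2X(\omega)+X(2\omega)-\sqrt3\,(2Y(\omega)-Y(2\omega))\big]\le12\vartheta X(\omega).$$
Thus $k\le X(3^n)\le(12\vartheta)^nX(1)$. By (6), $k>0$ and $X(1)\le k+\int|\tau|\,d\mu\le k(1+1/a)$. Divide by $k$. ∎

*Proof of Lemma 3:* Restrict (5) to one axis and extend it to complex vectors. With $s=x+j\omega$, choose
$$p=1,\quad\eta=(sI-A_m)^{-1}B_G,\quad x_p=((s+2\alpha)I-A_\nu)^{-1}B_\nu,\quad x_q=-K(s)x_p.$$
Then $q=-K(s)$, $\dot\xi=s\xi$ and $\xi\ne0$. Inequality (5) becomes
$$(x+\alpha)\,\xi^*\mathcal X\xi\le\operatorname{Re}[M(j\omega)K(s)],\qquad M(j\omega)=H-\int h(\tau)e^{-(2\alpha+x)|\tau|}e^{-j\omega\tau}d\tau.$$
The left side is positive, and $M\in\mathcal M_{2\alpha+x}\subset\mathcal M_x$. ∎

### B. Proof of the guarantee

We use twice that a multiplier with $N(0)=\sigma^2$ and $N(\pm\sigma)\ge0$ satisfies
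$$\int(\cosh\sigma\tau-1)\,d\mu\le\sigma^2,\qquad\int\tau^2d\mu\le2,\qquad\Big|\int\tau\,d\mu\Big|\le\sigma.\tag{12}$$
All three bounds follow from $\int(e^{\pm\sigma\tau}-1)\,d\mu\le\sigma^2$.

*Proof of Lemma 4:* Put $\gamma=\alpha_*/2=\alpha+\sigma$.

**Step 1: an ordinary ZF multiplier for the shifted loop.** We claim that some $h\ge0$ with $\int h<1$ satisfies
$$\operatorname{Re}[(1-\hat h(j\omega))K(j\omega-\gamma)]>0\qquad\text{for all }\omega\in[0,\infty].\tag{13}$$
The left sides form a convex subset of $C[0,\infty]$, and all equal 1 at $\infty$. If the claim fails, separation from the open cone of positive functions gives a probability measure against which they all have non-positive integral. Its restriction $\lambda$ to $[0,\infty)$ is non-zero and has the same property. The bounded continuous function
$$R(\tau)=-\int\operatorname{Re}[K(j\omega-\gamma)e^{-j\omega\tau}]\,d\lambda(\omega)$$
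then satisfies $\int hR\le R(0)$ for all admissible $h$. Hence $R(0)\ge0$ and $R(\tau)\le R(0)$ for all $\tau$.

Regard $\mathcal H=L^2(\lambda;\mathbb C)$ as a real Hilbert space. Set
$$p(t)=e^{(j\omega-\gamma)t},\quad\eta(t)=((j\omega-\gamma)I-A_m)^{-1}B_G\,p(t),\quad q(t)=-K(j\omega-\gamma)p(t).$$
These signals satisfy $\dot\eta=A_m\eta+B_Gp$ and $p+q=(L-m)C_G\eta$. Moreover,
$$\langle p(t),q(t')\rangle=e^{-\gamma(t+t')}R(t-t')\le\tfrac12\langle p(t),q(t)\rangle+\tfrac12\langle p(t'),q(t')\rangle.$$
Summing over cycles shows that the pairs $(q(t),p(t))$, together with $(0,0)$, form a cyclically monotone set. By Rockafellar's theorem [16], such a set lies in the graph of the subdifferential of a closed proper convex function $\varphi$.

The Moreau envelope $E(z)=\min_v\{\varphi(v)+\frac12\|z-v\|^2\}$ is convex and has a 1-Lipschitz gradient, with $\nabla E(p+q)=p$ and $\nabla E(0)=0$. So $\eta$ solves (2) over $\mathcal H$ for the field
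$$f(y)=\tfrac m2\|y\|^2+E((L-m)y)/(L-m).$$

Restrict $f$ to increasing finite-dimensional subspaces with dense union. The restrictions lie in $\mathcal S(m,L)$ and have minimizer 0. By Gronwall's inequality, their trajectories from the projections of $\eta(0)$ converge to $\eta(t)$ for each $t$. The uniform bound in the definition of $\alpha_*$ therefore applies to $\eta$, with a rate larger than $\gamma$. But $\|\eta(t)\|=e^{-\gamma t}\|\eta(0)\|\neq0$. This contradiction proves (13).

**Step 2: shifting the factors.** The Wiener-Hopf factorization for random walks [17, Sec. XVIII.3] gives non-negative functions $h_\pm$ on $(0,\infty)$ with $\int h_\pm<1$ and
$$1-\hat h(j\omega)=(1-\hat h_+(j\omega))(1-\hat h_-(-j\omega)).$$
Define $N_0(s)=(1-\hat h_+(\sigma+s))(1-\hat h_-(\sigma-s))=1-\hat h_\sigma(s)$. For almost all $\tau>0$,
$$h_\sigma(\tau)=e^{-\sigma\tau}\Big[h_+(\tau)-\int_0^\infty h_+(\tau+v)h_-(v)e^{-2\sigma v}dv\Big]\ge e^{-\sigma\tau}h(\tau)\ge0.$$
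The case $\tau<0$ is symmetric. Since $N_0$ is positive at $0$ and $\pm\sigma$, it is a multiplier.

The function $Z(s)=K(s-\gamma)(1-\hat h_+(s))/(1-\hat h_-(s))$ is bounded and analytic in the right half-plane, and is real on the real axis. By (13), it has positive real part. The Schwarz-Pick inequality at the points $s$ and $\bar s$ gives the classical bound $|\arg Z(s)|\le|\arg s|$. Since
$$N_0(j\omega)K(j\omega-\alpha)=Z(\sigma+j\omega)\,|1-\hat h_-(\sigma+j\omega)|^2,$$
we obtain $\cos\arg(N_0K)\ge\sigma/(1+|\omega|)$. Here and in the next proof, $K$ without an argument means $K(j\omega-\alpha)$.

Rescale so that $N_0(0)=\sigma^2$. By (12), $|N_0(j\omega)|\le\sigma^2+\sigma|\omega|+\omega^2\le6$ for $|\omega|\le2$.

**Step 3: limiting the mass.** Put $\Lambda=36/\sigma$ and $N=N_0/(1+N_0/\Lambda)$. Writing $N_0=H-\hat h_0$ with $h_0\ge0$, we have
$$N=\Lambda-\Lambda^2\sum_{i\ge0}\hat h_0^{\,i}/(\Lambda+H)^{i+1}.$$
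The series converges at $0$ and $\pm\sigma$, and $N$ is positive there. So $N$ is a multiplier whose measure has a density and mass at most $\Lambda$.

On the imaginary axis, $N$ has the phase of $N_0/|N_0|+|N_0|/\Lambda$. Hence
$$\cos\arg(NK)\ge\frac{\cos\arg(N_0K)+(|N_0|/\Lambda)\cos\arg K}{1+|N_0|/\Lambda}$$
whenever the numerator is positive. For $|\omega|\le2$, we have $|N_0|/\Lambda\le\sigma/6\le\sigma/(2(1+|\omega|))$. For $|\omega|\ge2$, (3) gives $\cos\arg K\ge\sqrt3/2$. In both cases (10) follows. Rescaling by a factor of at most 2 restores $N(0)=\sigma^2$. ∎

*Proof of Lemma 5:* Let $N$ and $\mu$ be as in Lemma 4. Then $N$ satisfies (7), because $NK$ has a positive limit at infinity. Constants $C$ depend only on $\delta$. By (12) and the Cauchy-Schwarz inequality, $\int|\tau|\,d\mu\le12\sigma^{-1/2}$. We may therefore assume that $\sigma$ is small in terms of $\delta$, since otherwise $M=N$ works.

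**Step 1: choosing a scale.** The continuous function $V(t)=\int_{|\tau|\le t}\tau^2d\mu$ satisfies
$$V(t)\le\min\{2,\,72t^2/\sigma\},\qquad\int_{|\tau|>t}|\tau|\,d\mu\le\int_t^\infty V(z)z^{-2}dz.\tag{14}$$
If $V(t)<\sigma^{-\delta}t^{1-\delta}$ for all $t>0$, split the last integral at $z=\sigma$. This gives $\int|\tau|\,d\mu\le72+\sigma^{-2\delta}/\delta$, and $M=N$ works.

Otherwise, let $r$ be the largest solution of $V(r)=\sigma^{-\delta}r^{1-\delta}$, and put $v=V(r)$. For small $\sigma$, the bound $v\le2$ gives $r\le1$, so that $v/r\ge\sigma^{-\delta}\ge72$. The first inequality in (14) now yields
$$\sigma\le r\le2\sigma^\delta,\qquad\sigma^{-\delta}\le v/r\le\sigma^{-2\delta}.\tag{15}$$

**Step 2: fixed kernels and constants.** Let $J=\lceil3/\delta\rceil$. Define even functions $\chi$ and $g$ by
$$\hat\chi(s)=1-(1-e^{as^2})^J,\qquad g=\chi*\tfrac12e^{-|\cdot|},$$
where $a>0$. The function $\chi$ is a finite linear combination of Gaussians and has integral one. Choose $a$ so small that $\int|\chi(t)|(e^{|t|}-1)dt\le\frac12$. Then
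$$\tfrac14e^{-|t|}\le g(t)\le\tfrac34e^{-|t|},\qquad|g'|,|g'''|\le Cg,\qquad g''=g-\chi,\qquad0\le\hat g(j\omega)\le\frac1{1+\omega^2}.\tag{16}$$
Let $\ell\ge1$ be a large constant, to be fixed in Step 4 in terms of $g$ only. Then choose $\beta>1$ with $\beta^{-\delta}/\delta\le\frac12(2\ell)^{-J-1}$.

**Step 3: separating short and long lags.** By the Richter-Tchakaloff theorem [18], the integrals of $J$ integrable functions against a non-negative measure are reproduced by a non-negative measure with at most $J$ atoms in the same set. On $r<|\tau|\le\beta r$, replace $\mu$ by such atoms, preserving the moments of orders $2,\dots,J+1$. Call the resulting measure on $\mathbb R$ $\tilde\mu$. With $\bar\tau=\int\tau\,d\mu$, put
$$\tilde N(s)=\sigma^2+\bar\tau s+\int(1-e^{-s\tau}-s\tau)\,d\tilde\mu.$$
Since $V(\beta r)\le\beta v$, Taylor's formula gives
$$|\tilde N(j\omega)-N(j\omega)|\le Cv\omega^2|r\omega|^J.\tag{17}$$

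List the atoms $\tau_1,\dots,\tau_J$ by increasing modulus, with masses $\mu_i\ge0$. Put
$$\tau_0=r,\qquad c_0=v/r,\qquad c_i=|\tau_i|\mu_i,\qquad c_{J+1}=1+\int_{|\tau|>\beta r}|\tau|\,d\mu.$$
By (14), (15) and the maximality of $r$, for small $\sigma$,
$$c_{J+1}\le c_0(\sigma^\delta+\beta^{-\delta}/\delta)<c_0(2\ell)^{-J-1}.$$
Let $i\le J$ be the largest index with $c_i\ge c_0(2\ell)^{-i}$. Then $D:=\sum_{i'>i}c_{i'}\le c_i/\ell$.

Call the part of $\tilde\mu$ on $[-r,r]$, together with the atoms $\tau_1,\dots,\tau_i$, *short*. Call the rest *long*. Let $W$ be the second moment of the short part and let $\rho=|\tau_i|$. The long part has first absolute moment $D-1$. Since $W\ge c_i\rho$,
$$r\le\rho\le\beta r,\qquad v\le W\le\beta v,\qquad1\le D\le W/(\ell\rho).\tag{18}$$

**Step 4: the new multiplier.** Put $\kappa=1/(\rho\sqrt\ell)$. By (15), $\kappa\to\infty$ as $\sigma\to0$. Define
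$$M(s)=\hat g(s/\kappa)\tilde N(s)+\tfrac12W\kappa^2\big(1-\hat\chi(s/\kappa)\big).$$
Write $g_\kappa(t)=\kappa g(\kappa t)$, and likewise $\chi_\kappa$. Then $M=\frac12W\kappa^2-\hat h$, where
$$h(t)=\tfrac12W\kappa^2\chi_\kappa(t)-\sigma^2g_\kappa(t)-\bar\tau g_\kappa'(t)+\int\big[g_\kappa(t-\tau)-g_\kappa(t)+\tau g_\kappa'(t)\big]d\tilde\mu(\tau).$$
By (16) and $\kappa\rho\le1$, the short part of the integral equals $\frac12Wg_\kappa''+O(W\rho\kappa^3)g_\kappa$. Using $g_\kappa''=\kappa^2(g_\kappa-\chi_\kappa)$, we obtain
$$h(t)=\big[\tfrac12W\kappa^2+O(W\rho\kappa^3+\kappa D)\big]g_\kappa(t)+\int_{\rm long}\big[g_\kappa(t-\tau)-g_\kappa(t)\big]d\tilde\mu(\tau).\tag{19}$$
The last integral is at least $-O(\kappa D)g_\kappa(t)$, because $\log g$ is Lipschitz. These $O$-constants depend only on $g$. By (18), both $W\rho\kappa^3$ and $\kappa D$ are at most $W\kappa^2/\sqrt\ell$. We fix $\ell$ so large that
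$$h\ge\tfrac14W\kappa^2g_\kappa>0.\tag{20}$$

Thus $M$ is a multiplier with density $h$ and $M(0)=\sigma^2$. Since $\int|t|\,[g_\kappa(t-\tau)-g_\kappa(t)]\,dt\le|\tau|$, (19) gives
$$\int|t|h(t)\,dt\le CW\kappa\le Cv/r\le C\sigma^{-2\delta}.\tag{21}$$
The atoms lie in $[-1,1]$ and have second moment at most 2. So (12) gives $|\tilde N(\pm\sigma)|\le C\sigma^2$, and hence $|M(\pm\sigma)|\le C\sigma^2$. Therefore
$$\int(\cosh\sigma t-1)h(t)\,dt=M(0)-\tfrac12\big(M(\sigma)+M(-\sigma)\big)\le C\sigma^2.$$

**Step 5: verifying (7).** First let $|\omega|\le64/v$. By (15), $|r\omega|\le64\sigma^\delta\le1$. For small $\sigma$, it follows that
$$|\omega|\le1/\sigma,\qquad\hat g(j\omega/\kappa)\ge\tfrac12,\qquad|N(j\omega)|\ge\operatorname{Re}N(j\omega)\ge v\omega^2/3.$$
By (17) and $1-\hat\chi(j\omega)\le C\omega^{2J}$,
$$|M(j\omega)-\hat g(j\omega/\kappa)N(j\omega)|\le Cv\omega^2|r\omega|^J\le C\sigma^3|N(j\omega)|.$$
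Now (10) gives $\operatorname{Re}(MK)\ge(\sigma^2/12-C\sigma^3)|NK|>0$ on this compact interval.

Next let $|\omega|\ge64/v\ge32$. By (3), $\operatorname{Re}(MK)\ge\frac12\operatorname{Re}M-|\operatorname{Im}M|/|\omega|$. By (16) and (20),
$$\operatorname{Re}M\ge\tfrac14W\kappa^2\big(1-\hat g(j\omega/\kappa)\big)\ge\tfrac18W\min\{\omega^2,\kappa^2\}.$$
We also have $|\operatorname{Im}M|\le|\operatorname{Im}\tilde N|\le2\omega^2$ by (12), and $|\operatorname{Im}M|\le CW\kappa|\omega|$ by (21). For $|\omega|\le\kappa$, this gives $\operatorname{Re}(MK)\ge W\omega^2/16-2|\omega|\ge2|\omega|$. For $|\omega|\ge\kappa$, it gives $\operatorname{Re}(MK)\ge W\kappa^2/16-CW\kappa$, which is positive for small $\sigma$. ∎

*Proof of Theorem 6:* The upper bound is Lemma 1. For the lower bound, scale time so that $\Omega=1$. Take $\delta\in(0,1)$ and $\alpha=(\alpha_*/4)^{2+2\delta}/(3C_\delta)$, and let $M$ be given by Lemma 5. Since $\alpha\le\sigma$,
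$$e^{\alpha|\tau|}-1-\alpha|\tau|\le(\alpha/\sigma)^2\big(e^{\sigma|\tau|}-1-\sigma|\tau|\big)\le2(\alpha/\sigma)^2(\cosh\sigma\tau-1).$$
Consequently,
$$\int(e^{\alpha|\tau|}-1)\,d\mu_M\le C_\delta\alpha\sigma^{-2\delta}+2C_\delta\alpha^2\le3C_\delta\alpha\sigma^{-2\delta}\le\sigma^2=M(0).$$
So $M\in\mathcal M_\alpha$ and $\alpha_{\rm ZF}\ge\alpha$. Since $\delta$ can be arbitrarily small and $\alpha_*\le1$, the claim follows. ∎

### C. Proofs for the examples

*Proof of Theorem 7:* For small $\varepsilon$, (11) has no cancellations, its poles and zeros are bounded, and $-1$ is a pole. This gives the order and the bounds on $\Omega$. The rightmost pole of $K$ is $-\varepsilon$. Hence the field $\frac m2\|y\|^2$ has rate $\varepsilon$, and $\alpha_*\le\varepsilon$.

Until $\Gamma$ is fixed, $O$-constants depend only on $n$ and $L/m$, uniformly for $1\le b\le\sqrt3$. We call $3^i$ and $2\cdot3^i$, for $0\le i<n$, the *test frequencies*. Upper signs refer to $3^i$ and lower signs to $2\cdot3^i$.

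**The phase of $K$.** We compute phases by adding and subtracting the principal arguments of the linear factors. For $|x|\le\varepsilon=\theta\zeta$,
$$\arg Q_a(x+j\omega)=\psi(\omega+a)-\psi(\omega-a),\qquad\psi(v)=\arctan\frac{v+b\zeta}{\zeta+x}-\arctan\frac{v-b\zeta}{\zeta+x}.$$
The function $\psi$ is positive, even and decreasing in $|v|$. It satisfies
$$\psi(0)=\tfrac{2\pi}3-2\Gamma\theta+O(\theta),\qquad\psi(4\zeta)\le\tfrac\pi4,\qquad\psi(v),\psi'(v)=O(\zeta^2)\ \text{ for }|v|\ge\tfrac12.$$
For $\omega\ge1/2$, let $a$ be a nearest test frequency. The first two factors in (11) have phase $O(\varepsilon)$ there, so
$$\arg K(x+j\omega)=\mp\psi(\omega-a)+O(\theta).\tag{22}$$

**Property 1.** Define the multipliers
$$\Phi(s)=3-2e^{-2\pi s/3}-e^{4\pi s/3},\qquad M_0(s)=\theta^n+\sum_{i=0}^{n-1}\theta^i\Phi(s/3^i).$$
Since $\Phi$ has a double zero at $0$, we have $M_0(\pm\alpha)=\theta^n-O(\varepsilon^2)>0$ for $0\le\alpha\le\varepsilon$. With $z=e^{2\pi j\omega/3}$,
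$$\Phi(j\omega)=|1-z|^2(2+z).$$
Hence $|\arg M_0(j\omega)|\le\pi/6$ for all $\omega$, and this phase is non-negative on $[0,1/2]$. Also $\Phi(j)=3\sqrt3e^{j\pi/6}$ and $\Phi(2j)=3\sqrt3e^{-j\pi/6}$.

Fix $0\le\alpha<\varepsilon$ and put $\Theta(\omega)=\arg M_0(j\omega)+\arg K(j\omega-\alpha)$. Then $\Theta(0)=0$. We show that $|\Theta|<\pi/2$ in three ranges.

(a) Let $|\omega-a|\le4\zeta$, where $a$ is $3^i$ or $2\cdot3^i$. The terms of $M_0$ with index below $i$ are evaluated near a double zero, so they are $O(\zeta^2)=O(\theta^n)$. The terms with index above $i$ and the constant term are $O(\theta^{i+1})$. Thus $\arg M_0=\pm\pi/6+O(\theta)$, and (22) gives
$$-\tfrac\pi2+2\Gamma\theta-O(\theta)\le\pm\Theta\le\tfrac\pi6+O(\theta).$$
We fix $\Gamma$ so large that the left side exceeds $-\pi/2$.

(b) For all other $\omega\ge1/2$, we have $|\Theta|\le\pi/6+\pi/4+O(\theta)$.

(c) For $0<\omega\le1/2$, the first factor of $K$ has phase in $[-\pi/2+\arctan\omega,\,0]$. The remaining factors have phase $O(\theta\omega)$, and $\arg M_0\in[0,\pi/6]$.

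Hence $\operatorname{Re}(M_0K)>0$ at all frequencies. The infimum is positive, because $M_0$ is bounded on the imaginary axis, $\operatorname{Re}M_0\ge\theta^n$ and $K\to1$. Lemma 1 gives $\alpha_*\ge\alpha$. Thus $\alpha_*=\varepsilon$.

**Properties 2 and 3.** At the test frequencies, (22) gives $\arg K(x+ja)=\mp2\pi/3+O(\theta)$ for $|x|\le\varepsilon$. Any multiplier with $\operatorname{Re}[M(ja)K(x+ja)]>0$ at all test frequencies is therefore non-zero and satisfies (8) with $\vartheta=O(\theta)$.

If (7) holds with $\alpha>0$ and $M\in\mathcal M_\alpha$, then $\alpha<\varepsilon$. Take $x=-\alpha$. Lemma 2 gives $\alpha\le C\theta^n=C\varepsilon^{2n/(n+2)}$. Positivity of $\alpha_{\rm ZF}$ follows from Theorem 6.

If the LMI test were feasible, Lemma 3 with $x=\varepsilon$ and Lemma 2 would give $\varepsilon\le C\varepsilon^{2n/(n+2)}$. Since $n\ge3$, this is false for small $\varepsilon$. ∎

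*Proof of Corollary 8:* Take $n=3$, a fixed small $\varepsilon$, and
$$K_0(s)=\frac{s+\varepsilon}{s}\cdot\frac{s+1-\varepsilon}{s+1}\cdot\Pi(s),\qquad G=\frac{1-K_0}{L}.$$
With $t=m/L$, this vehicle has $K=K_0/(1-t+tK_0)$.

Estimate (22) holds for $K_0$, and so does the argument (a)–(c) with $\alpha=0$, now with absolute constants. Thus $\operatorname{Re}[M_0(j\omega)K_0(j\omega)]>0$ and $|\arg K_0(j\omega)|\le2\pi/3$ for $\omega\ne0$. The function $\arg K_0$ is bounded and harmonic in the right half-plane, so it obeys the same bound there. Hence $1-t+tK_0$ has no zero in the closed right half-plane, and $K$ is stable.

From $1/K=(1-t)/K_0+t$ and $K(0)=1/t$, we get $\operatorname{Re}(M_0K)>0$ on the whole imaginary axis. So (7) holds at $\alpha=0$, and by continuity for some $\alpha\in(0,\varepsilon)$. Lemma 1 and Theorem 6 give $\alpha_*\ge\alpha_{\rm ZF}>0$.

At the test frequencies, $|K_0(\varepsilon+ja)|=O(1)$. For $t\le\theta$, it follows that $\arg K(\varepsilon+ja)=\mp2\pi/3+O(\theta)$. The proof of property 3 now applies, and we take $\kappa_0=1/\theta$. ∎
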